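# On the Recurrence of Near-Collisions between Equal Spikes in a High-Dimensional Spiked Population Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spiked population model, a repeated spike produces a packet of sample eigenvalues whose differences are of order $n^{-1/2}$. The Passemier–Yao estimator of the number of spikes needs these differences to exceed those of the noise eigenvalues, which are of order $n^{-2/3}$. We ask whether they remain larger as observations accumulate. For complex data they do. For real data they fall below $n^{-1+\varepsilon}$ infinitely often, and no threshold, even a data-driven one, makes the estimator strongly consistent. These near-collisions asymptotically form a Poisson process on the scale $\log\log n$, whose rate we compute. A variant based on two consecutive differences is strongly consistent in both cases. The data need not be Gaussian.

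## 1. Introduction

The spiked population model describes a few signals observed in high-dimensional white noise. It is used with real data in factor analysis and with complex data in array processing. In both settings, one first has to find the number $q$ of spikes.

Passemier and Yao [18] estimate $q$ by reading the sample eigenvalues downwards and stopping at the first difference below a threshold $d_n$. Their theorem concerns simple spikes. It is stated with almost sure convergence, but its proof gives convergence in probability. They observed in simulations that the method also works for equal spikes, and in [19] they proved convergence in probability in that case when $n^{-2/3}\ll d_n\ll n^{-1/2}$. This leaves a natural question: *as the sample grows, do the eigenvalues coming from equal spikes eventually stay far enough apart to be counted?*

The available results do not answer it. The almost sure limits of Baik and Silverstein [4] are the same throughout a packet, and the central limit theorem of Bai and Yao [3] treats one sample size at a time. Bai, Choi and Fujikoshi [1] prove strong consistency for information criteria, which do not use these differences. The laws of the fractional logarithm for nested matrices [17, 5, 22] concern the position of the spectral edge. Closer to our question, Jaramillo and Nualart [13] and Song, Xiao and Yuan [20] give conditions for exact collisions of eigenvalues of continuous Gaussian matrix processes of fixed size.

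In this paper, we show that the answer depends on whether the data are real or complex. For real data with Gaussian fourth moment, spikes $\alpha_k$ of multiplicities $n_k$, dimension ratio $c$, and $d_n=n^{-\nu}$ with $1/2<\nu<2/3$, the estimator $\hat q_n$ satisfies, for $a>1$,
$$
\mathbb P\big(\hat q_n=q\text{ for all }n\in[N,N^a]\big)\underset{N\to\infty}{\longrightarrow} a^{-\Theta/(2\nu-1)},\qquad
\Theta=\sum_k\binom{n_k}{2}\frac{(\alpha_k-1)^2+c}{(\alpha_k-1)^2-c}.
$$
For complex data the limit is 1.

A double eigenvalue imposes two conditions on a real symmetric matrix and three on a Hermitian one [16]. One may therefore expect Pólya's distinction between walks in the plane and in space, quantified by Spitzer [21] and by Dvoretzky and Erdős [11]. In high dimension, however, the relevant walk has dependent increments and a drift large enough to change the exponent. We study it with a logarithmic Lyapunov function, an idea going back to Lamperti [14] and to McKean's non-collision argument [15].

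The paper is arranged as follows. Section 2 introduces the model and the walk. Section 3 treats the strongly consistent cases. Section 4 proves the Poisson law for real data, and Section 5 shows that every threshold then fails. Section 6 indicates what is left open.

## 2. Spiked Population Model with Nested Samples

Let $V=\operatorname{diag}(\Sigma,I_{p-q})$, where the fixed $q\times q$ matrix $\Sigma$ has eigenvalues $\alpha_1>\dots>\alpha_K>1+\sqrt c$ with multiplicities $n_1,\dots,n_K$. The noise variance is normalized to 1. As usual for almost sure statements, all samples are taken from one infinite array.

**Assumption 2.1.** The variables $(y_{ij})_{i,j\ge1}$ are i.i.d. copies of a variable $y$ with $\mathbb Ey=0$, $\mathbb E|y|^2=1$ and all moments finite. Either $y$ and $\Sigma$ are real, or $y$ is complex with $\mathbb Ey^2=0$. The dimension $p=p_n$ is nondecreasing, and $p_n=cn+O(1)$ with $c>0$.

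This assumption is in force throughout. Put $Y_n=(y_{ij})_{i\le p_n,\,j\le n}$ and $\mathcal F_n=\sigma(Y_n)$. Let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $S_n=n^{-1}V^{1/2}Y_nY_n^*V^{1/2}$, and let $\delta_{n,j}=\lambda_{n,j}-\lambda_{n,j+1}$. The estimator of [18] and its variant from [19] are
$$
\hat q_n=\min\{j\ge0:\delta_{n,j+1}<d_n\},\qquad
\hat q_n^*=\min\{j\ge0:\max(\delta_{n,j+1},\delta_{n,j+2})<d_n\}.
$$
We allow $j=0$, as the proof in [18] does. A preliminary upper bound on $j$ larger than $q$ would change nothing below.

With $s_k=n_1+\dots+n_k$, the set of *tied* indices is $\mathcal T=\{1,\dots,q\}\setminus\{s_1,\dots,s_K\}$. Thus $j$ is tied when the $j$-th and $(j+1)$-th spikes are equal. Set
$$
\theta_k=\alpha_k+\frac{c\alpha_k}{\alpha_k-1},\qquad \rho_k=\frac{c}{(\alpha_k-1)^2}\in(0,1),\qquad b=(1+\sqrt c)^2 .
$$
The index $k$ is dropped when it is clear.

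### 2.1. Notation and known results

We write $\xi_n\prec u_n$, or $\xi_n=O_\prec(u_n)$, if all moments of $n^{-\varepsilon}|\xi_n|/u_n$ are bounded, for each $\varepsilon>0$. This relation is preserved by products and conditional expectations. An event is *overwhelming* if the probability of its complement decays faster than every power of $n$. It then holds almost surely for all large $n$. For variables with polynomially bounded moments, it suffices to check $\prec$ on an overwhelming event. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

Let $Z=Z_n$ consist of the first $q$ rows of $Y_n$, with columns $z_i$, and let $W=W_n$ consist of the other rows. Let $H=W^*W/n$ have eigenvalues $\mu_{n,1}\ge\mu_{n,2}\ge\cdots$. Then $S_n$ has the same nonzero eigenvalues as $H+Z^*\Sigma Z/n$.

Fix $b'\in(b,\theta_K)$. For $\operatorname{Re}x>b'$, put $G_n(x)=(x-H)^{-1}$ if $\|H\|\le b'$, and $G_n(x)=0$ otherwise. We abbreviate $G_n(\theta_k)$ to $G_k$ or $G$.

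**Proposition 2.2** ([8], Theorems 2.5 and 2.10). *For fixed $i$, $\mu_{n,i}-b\prec n^{-2/3}$. Moreover, $\max_i|G_n(x)_{ii}-m(x)|\prec n^{-1/2}$ locally uniformly in $x$, where $m(x)$ is the solution of $x=1/m+c/(1-m)$ that behaves like $1/x$ at infinity.*

The interlacing $\mu_{n,q+i}\le\lambda_{n,q+i}\le\mu_{n,i}$ gives
$$
\lambda_{n,q+i}-b\prec n^{-2/3}.\tag{2.1}
$$
By Cauchy's formula, $(G^l)_{ii}=m_l+O_\prec(n^{-1/2})$. Differentiating the equation for $m$ gives
$$
m_1=\frac1\alpha,\qquad m_2=\frac1{\alpha^2(1-\rho)},\qquad m_3=\alpha^3m_2^3\Big(1+\frac{\rho}{\alpha-1}\Big).\tag{2.2}
$$
We also use the standard bound [2, Lemma B.26]: for a vector $\omega$ of independent copies of $y$ and a deterministic matrix $M$,
$$
\|\omega^*M\omega-\operatorname{tr}M\|_{L^s}\le C_s|M|\qquad(s\ge2).\tag{2.3}
$$
The same bound therefore holds for $ZMZ^*-(\operatorname{tr}M)I_q$.

### 2.2. The matrix walk

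Let the columns of $U_k$ be an orthonormal basis of the $k$-th eigenspace of $\Sigma$. For a $q\times q$ matrix $M$, let $\Pi_k(M)$ be the traceless part of $U_k^*MU_k$. Let $\mathbb H_k$ be the space of traceless $n_k\times n_k$ matrices, real symmetric or Hermitian according to the data. Put $\mathbb H=\bigoplus_k\mathbb H_k$, and let $\ell$ be its real dimension. For $A=(A_k)\in\mathbb H$, write $\tilde A_k=U_kA_kU_k^*$ and $\tilde A=\sum_k\tilde A_k$. Define
$$
Q_n(x)=ZG_n(x)Z^*,\qquad R_n=\big(\alpha_k\Pi_k(Q_n(\theta_k))\big)_k\in\mathbb H,\qquad X_n=R_n/\sqrt n .
$$
By (2.3), all moments of $X_n$ are bounded, even conditionally on $W$. Also
$$
R_{n+t}-R_n\prec\sqrt t\qquad(1\le t\le n).\tag{2.4}
$$
Indeed, on an overwhelming event, $H_{n+t}-H_n\oplus0$ is a bounded matrix of rank $O(t)$ plus a matrix of norm $O(t/n)$. The resolvent identity gives $|G_{n+t}(\theta)-G_n(\theta)\oplus0|\le C\sqrt t$, and (2.3) applies.

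For a tied index $j=s_{k-1}+i$ with $1\le i<n_k$, let $g_j(x)$ be the difference between the $i$-th and $(i+1)$-th largest eigenvalues of the $k$-th block of $x\in\mathbb H$. The set $\mathcal D_j=\{g_j=0\}$ is a semialgebraic cone. Its codimension is 2 in the real case and 3 in the complex case. For $i\ne j$, the cone $\mathcal D_i\cap\mathcal D_j$ has codimension at least 4 [16, 10]. By Weyl's inequality and by averaging eigenvalues,
$$
g_j\asymp\operatorname{dist}(\cdot,\mathcal D_j),\qquad \max(g_i,g_j)\asymp\operatorname{dist}(\cdot,\mathcal D_i\cap\mathcal D_j).\tag{2.5}
$$

Finally, we recall two bounds for a semialgebraic set of dimension at most $e$ [23, Chapter 5]. Its intersection with any ball of radius $L$ has $e$-dimensional Hausdorff measure at most $CL^e$. For $t\le L$, this intersection can be covered by $C(L/t)^e$ balls of radius $t$.

## 3. Case of Complex Data or of Two Consecutive Differences

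**Theorem 3.1.** *Almost surely, the following hold.*

*(a) For complex data, $\delta_{n,j}=n^{-1/2+o(1)}$ for every tied $j$. For real or complex data, $\max(\delta_{n,i},\delta_{n,j})=n^{-1/2+o(1)}$ for distinct tied $i,j$.*

*(b) Suppose $n^{-2/3+\varepsilon}\le d_n\le n^{-1/2-\varepsilon}$ for some $\varepsilon>0$. Then $\hat q^*_n\to q$. If the data are complex or the spikes are simple, then also $\hat q_n\to q$.*

The proof uses two propositions and a lemma. The first proposition is a quantitative form of the reduction used in [3].

**Proposition 3.2.** *For $s_{k-1}<j\le s_k$, we have $\lambda_{n,j}-\theta_k\prec n^{-1/2}$. If $j$ is tied, then*
$$
n\delta_{n,j}=\alpha_k(1-\rho_k)\,g_j(R_n)+O_\prec(1).\tag{3.1}
$$

*Proof.* Put $\Phi_n(x)=Q_n(x)/n-\Sigma^{-1}$, and let $\operatorname{eig}_j$ denote the $j$-th largest eigenvalue. When $\|H\|\le b'<x$, Sylvester's law of inertia gives
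$$
\lambda_{n,j}>x\iff\operatorname{eig}_j\Phi_n(x)>0\qquad(j\le q).\tag{3.2}
$$
By (2.2) and (2.3), $\Phi_n(\theta_k)=\alpha_k^{-1}I-\Sigma^{-1}+E$ with $E\prec n^{-1/2}$. Also $\Phi_n'(\theta_k)=-m_2I+O_\prec(n^{-1/2})$, and $\Phi_n''\prec1$ uniformly near $\theta_k$.

The matrix $\alpha_k^{-1}I-\Sigma^{-1}$ has $s_{k-1}$ positive eigenvalues, and its kernel is the range of $U_k$. Hence, on an overwhelming event, uniformly for $|x-\theta_k|\le n^{-1/2+\varepsilon}$,
$$
\operatorname{eig}_{s_{k-1}+i}\Phi_n(x)=\operatorname{eig}_i(U_k^*EU_k)-m_2(x-\theta_k)+O(n^{-1+3\varepsilon}).
$$
By (3.2), $\lambda_{n,s_{k-1}+i}=\theta_k+\operatorname{eig}_i(U_k^*EU_k)/m_2+O_\prec(1/n)$. Both claims follow. ∎

The second proposition says that $X_n$ behaves as if it had a bounded density, down to almost the size of one step. A real variable $y$ satisfies *Cramér's condition* if $\limsup_{|t|\to\infty}|\mathbb Ee^{ity}|<1$.

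**Proposition 3.3.** *There is an overwhelming $W$-measurable event $\Omega_n$ on which, for each $\varepsilon>0$,*
$$
\sup_{v}\mathbb P(|X_n-v|\le t\mid W)\le C_\varepsilon t^\ell\qquad(t\ge n^{-1/2+\varepsilon}).
$$
*For real data under Cramér's condition, the same bound holds for $t\ge n^{-2}$ with $X_n$ replaced by $Q_n(x)/\sqrt n$ and $\ell$ by $q(q+1)/2$, locally uniformly in $x>b'$.*

*Proof.* Split the columns into the halves $i\le n/2$ and $j>n/2$, and use the subscripts $1,2$ for the resulting blocks. By (2.3), $|H_{12}|^2=cn/4+O_\prec(\sqrt n)$. Take $\Omega_n=\{\|H\|\le b',\ |H_{12}|^2\ge cn/8\}$. Since $(\theta-H_{11})G_{12}=H_{12}G_{22}$ and $G_{22}\ge\theta^{-1}I$, on this event
$$
|G_{12}|^2\ge\theta^{-4}cn/8.\tag{3.3}
$$

Condition on $W$ in $\Omega_n$, and let $\varphi(A)=\mathbb E\exp(\mathrm i\langle A,R_n\rangle)$. We have $\langle A,R_n\rangle=\sum_{i,j}z_j^*M_{ij}z_i$, where $M_{ij}=\sum_k\alpha_k(G_k)_{ij}\tilde A_k$. We use Götze's symmetrization (see [6]). Let the $z_i'$ be independent copies of the $z_i$, and put $v_j=\sum_{i\le n/2}M_{ij}(z_i-z_i')$. The Cauchy–Schwarz inequality in the second half of the variables gives
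$$
|\varphi(A)|^2\le\mathbb E\prod_{j>n/2}\prod_{l\le q}|\chi(2v_{lj})|,\qquad \chi(t)=\mathbb E\exp(\mathrm i\operatorname{Re}(\bar yt)).
$$
By (2.3) and the orthogonality of the $\tilde A_k$,
$$
\max_j|v_j|\prec|A|,\qquad \sum_{j>n/2}|v_j|^2=2\sum_k\alpha_k^2|A_k|^2|(G_k)_{12}|^2+O_\prec(\sqrt n|A|^2).
$$
By (3.3), the main term is at least a constant times $n|A|^2$. Since $|\chi(t)|\le e^{-c_1|t|^2}$ near zero, for every $D$ we obtain
$$
|\varphi(A)|\le e^{-c_2n|A|^2}+O(n^{-D})\qquad(|A|\le n^{-\varepsilon}).
$$
Esseen's inequality [12] bounds the probability that $R_n$ lies in a ball of radius $r$ by $Cr^\ell\int_{|A|\le1/r}|\varphi(A)|\,dA$. Taking $r=t\sqrt n$ proves the first claim.

For $Q_n(x)$, use the same argument with $M_{ij}=G_n(x)_{ij}A$. Under Cramér's condition, $|\chi(t)|\le e^{-c_1\min(t^2,1)}$ for all $t$. Take $\varepsilon<1/4$. For $|A|\ge n^{-\varepsilon}$, the two estimates on $v$ give $\sum_{l,j}\min(v_{lj}^2,1)\ge\sqrt n$ on an overwhelming event. Thus $\varphi(A)=O(n^{-D})$ uniformly in this range, and Esseen's inequality applies again. ∎

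**Lemma 3.4.** *Let $\mathcal E\subset\mathbb H$ be a semialgebraic cone of codimension at least $e\ge1$, and let $0<\varepsilon<1/4$. On $\Omega_n$,*
$$
\mathbb P(\operatorname{dist}(X_n,\mathcal E)\le t\mid W)\le C_\varepsilon t^{e-\varepsilon}\qquad(t\ge n^{-1/2+\varepsilon}).\tag{3.4}
$$
*If $e\ge3$, then almost surely $\operatorname{dist}(X_n,\mathcal E)\ge n^{-\varepsilon}$ for all large $n$.*

*Proof.* We may assume $t\le1$. Put $L=t^{-\varepsilon/\ell}$. The event $|X_n|>L$ has conditional probability $O(t^e)$. Inside the ball of radius $L$, the $t$-neighbourhood of $\mathcal E$ is covered by $C(L/t)^{\ell-e}$ balls of radius $2t$. Proposition 3.3 gives (3.4).

For $N$ a power of two, place in $[N,2N]$ a grid of $O(N^{2\varepsilon})$ integers with spacing at most $N^{1-2\varepsilon}$. By (2.4), the following holds on an overwhelming event: if $\operatorname{dist}(X_n,\mathcal E)<n^{-\varepsilon}$ for some $n\in[N,2N]$, then the distance is at most $N^{-0.9\varepsilon}$ at a grid point. By (3.4) with exponent $2.9$, this has probability $O(N^{2\varepsilon-2.61\varepsilon})$. The Borel–Cantelli lemma concludes. ∎

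*Proof of Theorem 3.1.* Part (a) follows from (3.1), (2.5), Lemma 3.4 and $X_n\prec1$. For (b), the following statements hold almost surely for large $n$.

*Case of $j\in\{q+1,q+2\}$.* By (2.1), $\delta_{n,j}<d_n$.

*Case of $j\le q$ not tied.* Here $\delta_{n,j}$ has a positive limit, so $\delta_{n,j}\ge d_n$.

*Case of $j$ tied.* By (a), at most one such difference is below $d_n$, and none is if the data are complex.

*Conclusion.* The first two consecutive differences below $d_n$ are those of indices $q+1$ and $q+2$, so $\hat q_n^*=q$. If no tied difference is below $d_n$, then also $\hat q_n=q$. ∎

## 4. Case of Real Data with Equal Spikes

From now on the data are real and $\mathcal T\neq\emptyset$. Put $\kappa=\mathbb Ey^4-3$.

**Theorem 4.1.** *There are constants $\Theta_j\in(0,\infty)$, $j\in\mathcal T$, given by (4.4) and depending only on $\Sigma$, $c$ and $\kappa$, with the following property. Let $J\subset\mathcal T$ be nonempty and put $\Theta_J=\sum_{j\in J}\Theta_j$. Let $d_n$ be possibly random, with $d_n=n^{-\nu+o(1)}$ almost surely for a constant $\nu\in(1/2,1)$. For $1\le a_1<a_1'\le a_2<\dots\le a_l<a_l'$,*
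$$
\mathbb P\Big(\min_{j\in J}\delta_{n,j}\ge d_n\ \text{ for all }n\in\bigcup_{i=1}^l[N^{a_i},N^{a_i'}]\Big)\underset{N\to\infty}{\longrightarrow}\prod_{i=1}^l\Big(\frac{a_i}{a_i'}\Big)^{\Theta_J/(2\nu-1)}.\tag{4.1}
$$
*If $\kappa=0$, then*
$$
\Theta_{\mathcal T}=\sum_k\binom{n_k}2\frac{1+\rho_k}{1-\rho_k}.\tag{4.2}
$$

On the time scale $\log\log n-\log\log N$, the limits in (4.1) are the avoidance probabilities of a Poisson process of rate $\Theta_J/(2\nu-1)$. Each point of this process represents a burst of near-collisions.

The proof uses two propositions on the walk and one lemma of potential theory.

### 4.1. Increments and Gaussian limit of the walk

Define the quadratic forms on $\mathbb H$
$$
\mathsf C(A)=\sum_k\frac{2|A_k|^2}{1-\rho_k}+\kappa\sum_{l\le q}\tilde A_{ll}^2,\qquad
\Gamma(A)=\sum_k\frac{2(1+\rho_k)|A_k|^2}{(1-\rho_k)^2}+\kappa\sum_{l\le q}\tilde A_{ll}^2,
$$
and $\Gamma'(A)=\frac2c\sum_k\rho_k(1-\rho_k)^{-2}|A_k|^2$. We identify them with symmetric operators. They are positive definite, since $\kappa\ge-2$ and $\rho_k>0$. Let $B_n,B_n'\in\mathbb H$ have $k$-th blocks
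$$
\frac{\alpha-1}{\sqrt n}\,\Pi_k\big(Z(G-\alpha(1-\rho)G^2)Z^T\big)\qquad\text{and}\qquad\frac{\alpha^2}{(\alpha-1)\sqrt n}\,\Pi_k(ZG^2Z^T).
$$
All their moments are bounded, by (2.3). Put $r_n=p_{n+1}-p_n-c$. The partial sums of $r_n$ are bounded.

**Proposition 4.2.** *The increment $\Delta_n=R_{n+1}-R_n$ satisfies $\Delta_n\prec1$ and*
$$
\mathbb E(\Delta_n\mid\mathcal F_n)=\frac{B_n+r_nB_n'}{\sqrt n}+O_\prec(n^{-1}),\qquad
\mathbb E(\Delta_n\otimes\Delta_n\mid\mathcal F_n)=\Gamma+r_n\Gamma'+O_\prec(n^{-1/2}).
$$

*Proof.* We pass from $n$ to $n+1$ by adding a column, adding $c+r_n$ rows one at a time, and finally changing the normalization of $H$. Put $T_l=n^{-1}\Pi_k(ZG^lZ^T)$, so that $T_l\prec n^{-1/2}$. By the argument for (2.4), each operation changes $T_l$ by $O_\prec(1/n)$.

We first check that adding a column or a row changes the $k$-th block, on an overwhelming event, by
$$
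\frac{\Pi_k(L_k\omega\omega^TL_k^T)}{1+e_k},\qquad e_k=e_k^0+\frac{\omega^TM_k\omega-\operatorname{tr}M_k}{n}.\tag{4.3}
$$
Here $\omega$ is the vector of new entries. The quantities $L_k,M_k,e_k^0$ depend only on the old entries, with $\|L_k\|\prec1$, $\|M_k\|\le C$ and $e_k^0\prec n^{-1/2}$.

*A column $\omega=(z,w)$.* Block inversion gives (4.3) with
$$
L_k=(I_q,\ ZGW^T/n),\qquad \alpha(1+e_k)=\theta-n^{-1}w^T(I+WGW^T/n)w.
$$
The conditional mean of the last expression is $\theta-(c+\theta m_1-1)+O_\prec(n^{-1/2})=\alpha+O_\prec(n^{-1/2})$. Moreover $L_kL_k^T=I+Z(\theta G^2-G)Z^T/n$, so
$$
L_kL_k^T=\frac{I}{1-\rho}+O_\prec(n^{-1/2}),\qquad \Pi_k(L_kL_k^T)=\theta T_2-T_1 .
$$

*A row $\omega^T$.* The Sherman–Morrison formula gives (4.3) with
$$
L_k=\frac{\alpha ZG}{\sqrt{(\alpha-1)n}},\qquad 1+e_k=\frac\alpha{\alpha-1}\Big(1-\frac{\omega^TG\omega}n\Big).
$$
In this case
$$
L_kL_k^T=\frac{I}{(\alpha-1)(1-\rho)}+O_\prec(n^{-1/2}),\qquad\Pi_k(L_kL_k^T)=\frac{\alpha^2}{\alpha-1}T_2 .
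$$

*Moments of (4.3).* For symmetric $M,M'$,
$$
\operatorname{cov}(\omega^TM\omega,\omega^TM'\omega)=2\operatorname{tr}MM'+\kappa\sum_iM_{ii}M'_{ii}.\tag{$*$}
$$
Expand $(1+e_k)^{-1}=1-e_k+O_\prec(1/n)$. By $(*)$, the correlation of $e_k$ with the numerator contributes $O_\prec(1/n)$ to the mean. So does the product $e_k^0\Pi_k(L_kL_k^T)$. The conditional mean of (4.3) is therefore $\Pi_k(L_kL_k^T)+O_\prec(1/n)$.

For the second moment in the direction $A$, apply $(*)$ to $M=M'=\sum_kL_k^T\tilde A_kL_k$. Each $L_kL_{k'}^T$ is scalar up to $O_\prec(n^{-1/2})$, and $\tilde A_k\tilde A_{k'}=0$ for $k\ne k'$. All columns of $L_k$ are $O_\prec(n^{-1/2})$, except those of the block $I_q$. Hence, up to $O_\prec(n^{-1/2})$, a row contributes $\Gamma'(A)$ and the column contributes
$$
\sum_k\frac{2|A_k|^2}{(1-\rho_k)^2}+\kappa\sum_l\tilde A_{ll}^2=(\Gamma-c\Gamma')(A).
$$
Cross terms between successive operations are $O_\prec(n^{-1/2})$, by the bound on the means.

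*Normalization.* Replacing $H$ by $nH/(n+1)$ changes $G$ by $-(\theta G^2-G)/n$, up to $O(n^{-2})$ in norm. It thus changes the block by $-\alpha(\theta T_2-T_1)+O_\prec(1/n)$.

Summing gives the stated second moment, and the mean
$$
(\alpha-1)(T_1-\theta T_2)+(c+r_n)\frac{\alpha^2}{\alpha-1}T_2+O_\prec(1/n).
$$
This is the stated mean, because $\theta-\alpha^2\rho=\alpha(1-\rho)$. ∎

**Proposition 4.3.** *There is a centred Gaussian vector $(\xi,\zeta,\zeta')$ with $\mathbb E\,\xi\otimes\xi=\mathsf C$ and $\mathbb E\,\xi\otimes\zeta=\frac12(\mathsf C-\Gamma)$ that has the following property. For every $n_0=o(n)$, all events $\mathcal A\in\mathcal F_{n_0}$ and every bounded continuous $F$,*
$$
\mathbb E[\mathbf 1_{\mathcal A}F(X_n,B_n,B_n')]-\mathbb P(\mathcal A)\,\mathbb EF(\xi,\zeta,\zeta')\to0 .
$$

*Proof.* Condition on all rows of the array except the first $q$. A linear functional of $(X_n,B_n,B'_n)$ is then $n^{-1/2}$ times a quadratic form in the $qn$ entries of $Z$. Its matrix has bounded norm and traceless diagonal $q\times q$ blocks. Deleting the terms that involve $z_1,\dots,z_{n_0}$ changes the functional by $O(\sqrt{n_0/n})$ in $L^2$, and makes it conditionally independent of $\mathcal A$. Such a normalized form is asymptotically normal whenever its variance converges ([3, Section 7], [7]).

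By $(*)$, the conditional covariance of $\operatorname{tr}(\tilde A_kZG_k^lZ^T)$ and $\operatorname{tr}(\tilde A'_{k'}ZG_{k'}^{l'}Z^T)$ is
$$
2\operatorname{tr}(\tilde A_k\tilde A'_{k'})\operatorname{tr}(G_k^lG_{k'}^{l'})+\kappa\sum_{a\le q}(\tilde A_k)_{aa}(\tilde A'_{k'})_{aa}\sum_{i\le n}(G_k^l)_{ii}(G_{k'}^{l'})_{ii}.
$$
The first term vanishes unless $k=k'$. After division by $n$, both terms converge almost surely, by Proposition 2.2. For $\xi$, (2.2) gives the covariance $\mathsf C$. Between $\xi$ and $\zeta$, the term in $\kappa$ vanishes because $m_1=\alpha(1-\rho)m_2$. The remaining coefficient is
$$
2\alpha(\alpha-1)\big(m_2-\alpha(1-\rho)m_3\big)=-\frac{2\rho}{(1-\rho)^2},
$$
which is that of $\frac12(\mathsf C-\Gamma)$. ∎

### 4.2. A logarithmic potential

For the rest of Section 4 we use the coordinates $\Gamma^{-1/2}x$ on $\mathbb H$, so that $\Gamma$ becomes the identity. Norms, derivatives and volumes refer to these coordinates. Let vol be the $(\ell-2)$-dimensional Hausdorff measure and $f$ the density of $\xi$. Define
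$$
\Theta_j=2\pi\int_{\mathcal D_j}f\,d\mathrm{vol}\in(0,\infty).\tag{4.4}
$$
Put $\mathcal D=\bigcup_{j\in J}\mathcal D_j$ and $g=\min_{j\in J}g_j$. The intersections of the $\mathcal D_j$ are null for vol, so $\Theta_J=2\pi\int_{\mathcal D}f\,d\mathrm{vol}$. For $0\le t\le1$, set
$$
u(x)=(2\pi)^{1-\ell/2}\int_{\mathcal D}e^{-|x-v|^2/2}\,\mathrm{vol}(dv),\qquad
h_t(x)=\int_t^\infty\big(u(0)\mathbf 1_{r\ge1}-u(x/r)\big)\frac{dr}r,
$$
where $x\notin\mathcal D$ if $t=0$. Write $h=h_1$.

**Lemma 4.4.**

*(i) $|\nabla^lu|\le C_le^{-c_1g^2}$ for $l\ge0$, and $|\nabla^lh_t|\le C_l(t+g)^{-l}$ for $l\ge1$.*

*(ii) $h_t(x)=h(x/t)+u(0)\log t$ for $t>0$. Also $x\cdot\nabla h=u(0)-u$ and $\operatorname{tr}\nabla^2h=u$.*

*(iii) $u(x)\to1$ if $g_j(x)\to0$ for some $j\in J$ while $g_i(x)\to\infty$ for all other tied $i$.*

*(iv) $\mathbb E[\zeta\cdot\nabla h_0(\xi)]=\frac12(u(0)-\Theta_J)$.*

*Proof.* (i) The first bound follows from (2.5) and the volume bound of Section 2.2. It gives $|\nabla^lh_t|\le C\int_t^\infty r^{-l-1}e^{-c_1g^2/r^2}dr$, hence the second.

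(ii) The first two identities follow by substitution and by integrating $\partial_r[u(x/r)]$. Since $\mathcal D$ is a cone, $r^{-2}u(x/r)$ is $2\pi$ times the convolution of $\mathrm{vol}|_{\mathcal D}$ with the $\mathcal N(0,r^2I)$ density. The heat equation therefore gives $r^{-1}\operatorname{tr}\nabla_x^2[u(x/r)]=\partial_r[r^{-2}u(x/r)]$. Integrate over $r\ge1$.

(iii) As $u$ is Lipschitz, we may assume $x\in\mathcal D_j$. In an eigenbasis, the relevant block of $x$ is a scalar matrix plus $0_2\oplus D$, with $\|D^{-1}\|\to0$. Partition that block of a bounded perturbation $v$ accordingly. Then $x+v\in\mathcal D_j$ exactly when, for some bounded real $s$,
$$
v_{11}-sI_2-v_{12}(D+v_{22}-s)^{-1}v_{21}=0.
$$
The last term tends to zero in $C^1$ on bounded sets, and is absent if the block has size two. The trace of the equation determines $s$, and its traceless part gives two independent conditions on $v$. By the implicit function theorem, on each fixed ball $\mathcal D_j-x$ is a graph over a subspace of codimension two, with $C^1$ norm tending to zero. The other $\mathcal D_i-x$ leave every fixed ball, and the volume bound controls the tail of the integral. For a subspace of codimension two, the normalized Gaussian integral is 1.

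(iv) Gaussian integration by parts, Proposition 4.3 and (ii) give, for $t>0$,
$$
\mathbb E[\zeta\cdot\nabla h_t(\xi)]=\tfrac12\mathbb E\big[\xi\cdot\nabla h_t(\xi)-\operatorname{tr}\nabla^2h_t(\xi)\big]=\tfrac12\mathbb E\big[u(0)-(1+t^{-2})u(\xi/t)\big].
$$
By the convolution formula, $t^{-2}\mathbb Eu(\xi/t)\to\Theta_J$ as $t\to0$. Passing to the limit in (3.4) shows that $1/g(\xi)\in L^{7/4}$. By (i), dominated convergence applies on the left. ∎

### 4.3. Proof of Theorem 4.1

Fix $\gamma\in(0,1/2)$ and $a>1$. Put $\eta=1/2-\gamma$, $N'=\lfloor N^a\rfloor$ and
$$
\tau=\min\{n\ge N:g(X_n)\le n^{-\gamma}\}.
$$
We shall prove that, for arbitrary events $\mathcal A\in\mathcal F_N$,
$$
\mathbb P(\mathcal A\cap\{\tau>N'\})-\mathbb P(\mathcal A)\,a^{-\Theta_J/(2\gamma)}\to0.\tag{4.5}
$$
Write $\mathcal A_n=\mathcal A\cap\{\tau>n\}$ and $\pi_n=\mathbb P(\mathcal A_n)$. We evaluate in two ways the expected change, up to time $\tau\wedge N'$, of
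$$
\Psi_n=h(R_n)-\tfrac12u(0)\log n=h_{1/\sqrt n}(X_n).
$$

*Step 1: the value at the stopping time.* We claim that almost surely
$$
\Psi_n=\log\max\big(g(X_n),n^{-1/2}\big)+o(\log n).\tag{4.6}
$$
Fix a small $\varepsilon>0$. For large $n$ we have $|X_n|\le n^\varepsilon$, and by Lemma 3.4 at most one $g_j(X_n)$ is below $n^{-\varepsilon}$. Split the integral defining $h_{1/\sqrt n}(X_n)$.

Since $u$ is bounded and Lipschitz, the range $r\ge n^{-2\varepsilon}$ contributes $O(\varepsilon\log n)$. Among smaller $r$, the range $r\le g(X_n)$ contributes $O(1)$ by Lemma 4.4(i), and the range $g(X_n)\le r\le n^\varepsilon g(X_n)$ contributes $O(\varepsilon\log n)$. There remains the possibly empty range
$$
\max\big(n^{-1/2},n^\varepsilon g(X_n)\big)\le r\le n^{-2\varepsilon}.
$$
On it, $g(X_n/r)\le n^{-\varepsilon}$, and all other tied differences of $X_n/r$ are at least $n^\varepsilon$. By Lemma 4.4(iii), $u(X_n/r)\to1$ uniformly there. This proves (4.6).

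By Proposition 4.3, $g(X_n)$ converges in law to a positive variable. Hence $\mathbb P(\tau=N)\to0$, and $\Psi_N$ and $\Psi_{N'}$ are $o_{\mathbb P}(\log N)$. With probability tending to one, $|\Delta_n|\le n^{\eta/2}$ for all $n\ge N$. On that event, $N<\tau<\infty$ implies $\tau^\eta/2\le g(R_\tau)\le\tau^\eta$.

Finally, Lemma 4.4 gives $|h(x)|\le C\log(2+|x|)$, and $\mathbb E\max_{n\le N'}|R_n|$ grows polynomially. So $(\Psi_{\tau\wedge N'}-\Psi_N)/\log N$ is uniformly integrable. Therefore
$$
\mathbb E[\mathbf 1_{\mathcal A}(\Psi_{\tau\wedge N'}-\Psi_N)]=-\gamma\,\mathbb E[\mathbf 1_{\mathcal A}\mathbf 1_{\tau\le N'}\log\tau]+o(\log N).\tag{4.7}
$$

*Step 2: one increment.* Let $\iota_n$ be the indicator of $\{g(R_n)>n^\eta\}$, which equals 1 on $\mathcal A_n$. Put $w_n=\iota_n(g(R_n)^{-3}+n^{-3/2})$. A dyadic decomposition and (3.4) give $\mathbb Ew_n=O(n^{-1-\eta/2})$. Thus terms of size $O_\prec(1)w_n$ have summable expectations.

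Expand $h(R_n+\Delta_n)$ to second order. If $\iota_n=1$ and $|\Delta_n|\le n^{\eta/2}$, the remainder is at most $Cg(R_n)^{-3}|\Delta_n|^3$. Larger increments are negligible, since $\nabla^3h$ is bounded. The errors in Proposition 4.2 contribute
$$
O_\prec(1)\big(n^{-1}g(R_n)^{-1}+n^{-1/2}g(R_n)^{-2}\big)=O_\prec(1)w_n,
$$
by Young's inequality. The main second-order term is $\frac12\operatorname{tr}\nabla^2h(R_n)=\frac12u(R_n)\le Cw_n$. Hence, on $\mathcal A_n$,
$$
\mathbb E\big(h(R_{n+1})-h(R_n)\mid\mathcal F_n\big)=\frac{D_n+r_nD_n'}n+r_n\psi(R_n)+O_\prec(1)w_n.\tag{4.8}
$$
Here $\psi=\frac12\operatorname{tr}(\Gamma'\nabla^2h)$ and $D_n=\iota_nB_n\cdot\nabla h_{1/\sqrt n}(X_n)$, and $D'_n$ is defined likewise with $B_n'$.

The function $\psi$ is bounded, and $\iota_n|\psi(R_{n+1})-\psi(R_n)|\le O_\prec(1)w_n$. Since the partial sums of $r_n$ are bounded, summation by parts gives
$$
\mathbb E\Big|\sum_{N\le n<\tau\wedge N'}r_n\psi(R_n)\Big|=O(1).
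$$

*Step 3: averaging the drift.* By Lemma 4.4(i), (3.4) and Hölder's inequality, $D_n$ and $D_n'$ are bounded in $L^{3/2}$. The indices $N\le n<N\log N$ therefore contribute $O(\log\log N)$ to $\sum n^{-1}\mathbb E[\mathbf 1_{\mathcal A_n}D_n]$.

For $N\log N\le n<N'$, put $n_0=\lfloor n/\log N\rfloor$. For any value of $\tau$, the sum of $1/n$ over the indices with $n_0<\tau\le n$ is $O(\log\log N)$. Thus $\sum(\pi_{n_0}-\pi_n)/n=O(\log\log N)$. By Hölder's inequality, replacing $\mathcal A_n$ by $\mathcal A_{n_0}$ costs at most
$$
C\sum_n\frac{(\pi_{n_0}-\pi_n)^{1/3}}n=O\big((\log N)^{2/3}(\log\log N)^{1/3}\big).
$$
Now $\nabla h_t\to\nabla h_0$ locally uniformly off $\mathcal D$. Proposition 4.3, uniform integrability and Lemma 4.4(iv) give, uniformly in these $n$,
$$
\mathbb E[\mathbf 1_{\mathcal A_{n_0}}D_n]=\tfrac12(u(0)-\Theta_J)\,\pi_{n_0}+o(1).
$$
In the same way, the terms $r_nD_n'/n$ contribute a constant times $\sum r_n\pi_n/n$, plus $o(\log N)$. This last sum is bounded, because $\pi_n/n$ decreases.

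Sum (4.8), and subtract the contribution $\frac12u(0)\sum\pi_n/n+O(1)$ of the logarithm in $\Psi_n$. We obtain
$$
\mathbb E[\mathbf 1_{\mathcal A}(\Psi_{\tau\wedge N'}-\Psi_N)]=-\frac{\Theta_J}2\sum_{n=N}^{N'-1}\frac{\pi_n}n+o(\log N).\tag{4.9}
$$

*Conclusion.* Take a subsequence along which the measures $\mathbb P(\mathcal A\cap\{\log\tau/\log N\in\cdot\})$ converge weakly on $[1,\infty]$ to a measure $\varpi$. Put $F(t)=\varpi((t,\infty])$. Comparing (4.7) and (4.9) gives
$$
\gamma\int_{[1,a]}t\,\varpi(dt)=\frac{\Theta_J}2\int_1^aF(t)\,dt
$$
at every continuity point $a>1$ of $\varpi$, hence for all $a\ge1$. So $\varpi$ has no atom in $[1,\infty)$, $F(1)=\lim\mathbb P(\mathcal A)$, and $F'(t)=-\Theta_JF(t)/(2\gamma t)$. This proves (4.5).

Induction on $l$, with $\mathcal A$ the avoidance event for the earlier intervals, gives the product formula for the times at which $g(X_n)\le n^{-\gamma}$. Now take $\gamma=\nu-1/2$. By (3.1), almost surely for large $n$,
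$$
g(X_n)\le n^{-\gamma-\varepsilon}\ \Longrightarrow\ \min_{j\in J}\delta_{n,j}<d_n\ \Longrightarrow\ g(X_n)\le n^{-\gamma+\varepsilon}.
$$
Letting $\varepsilon\to0$ proves (4.1).

Suppose finally that $\kappa=0$. The blocks of $\xi$ are then independent and isotropic, with variances $(1-\rho_k)/(1+\rho_k)$. By scaling, the sum of the $\Theta_j$ in block $k$ is $(1+\rho_k)/(1-\rho_k)$ times the standard Gaussian mass of the cone of symmetric $n_k\times n_k$ matrices with a repeated eigenvalue. Here the mass is normalized to equal 1 for a subspace of codimension two. Restoring the trace direction does not change it. Breiding, Kozhasov and Lerario [10, Theorem 1.1] proved that the volume of this cone on the unit sphere is $\binom{n_k}2$ times that of such a subspace. Polar coordinates give (4.2). ∎

**Remark 4.5.** The rate does depend on the fourth moment. For a double spike and diagonal $\Sigma$, (4.4) is the square root of the ratio of the determinants of $\Gamma$ and $\mathsf C$ on $\mathbb H_k$. This gives
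$$
\Theta_j=\frac1{1-\rho}\left(\frac{(1+\rho)\big(2+2\rho+\kappa(1-\rho)^2\big)}{2+\kappa(1-\rho)}\right)^{1/2}.
$$

## 5. Consequences for the Choice of the Threshold

One might hope to avoid the near-collisions by lowering the threshold or by adapting it to the data. This is impossible.

**Theorem 5.1.** *Let the data be real and let $j$ be tied.*

*(a) Almost surely, $\liminf_n\log\delta_{n,j}/\log n\le-1$. Equality holds under Cramér's condition.*

*(b) Almost surely, $\delta_{n,j}<\delta_{n,q+1}$ infinitely often. Consequently, for every sequence $d_n$, deterministic or not, almost surely $\hat q_n\ne q$ infinitely often.*

*(c) If $d_n=n^{-\nu+o(1)}$ with $1/2<\nu<1$, then for $a>1$,*
$$
\mathbb P(\hat q_n\ge q\text{ for all }n\in[N,N^a])\to a^{-\Theta_{\mathcal T}/(2\nu-1)}.
$$
*If $\nu<2/3$, the same holds with $\hat q_n=q$ in place of $\hat q_n\ge q$.*

We need two more known facts. Let $\lambda^0_{n,i}$ be the ordered eigenvalues of $Y_nY_n^T/n$.

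**Proposition 5.2** ([9], Proposition 6.3 and Theorem 2.7). *There is $\eta_0>0$ such that $\mathbb P(\lambda^0_{n,1}-\lambda^0_{n,2}\le n^{-0.7})=O(n^{-\eta_0})$. Further, let $\Sigma$ be any positive definite $q\times q$ matrix, possibly depending on $n$, whose eigenvalues stay away from $1+\sqrt c$. If $s$ of them exceed this value, then $\lambda_{n,s+i}-\lambda^0_{n,i}\prec1/n$ for fixed $i$.*

*Proof of Theorem 5.1.* (a) Fix $\varepsilon\in(0,1/2)$. By (4.1), the probability that $\delta_{n,j}<n^{-1+\varepsilon}$ for some $n\ge N$ has limit at least $1-a^{-\Theta_j/(1-2\varepsilon)}$, for every $a$. These events decrease with $N$, so their intersection has probability one.

For the converse, assume Cramér's condition. Put $t=n^{-1-\varepsilon}$ and $\ell'=q(q+1)/2$, and let $j$ belong to packet $k$. Place a grid of spacing $t$ in $|x-\theta_k|\le n^{-1/2+\varepsilon'}$. On an overwhelming event, $\Phi_n$ is Lipschitz there with a bounded constant. By (3.2), $\delta_{n,j}\le t$ then forces $\Phi_n(x)$ to have two eigenvalues of size $O(t)$ at some grid point $x$.

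At that point, $\sqrt n\,\Phi_n(x)$ lies within $Ct\sqrt n$ of the symmetric matrices of corank at least two, a set of codimension three. On an overwhelming event, it also lies in a deterministic ball of radius $Cn^{\varepsilon'}$. Proposition 3.3, the covering bound and a union bound over the grid give
$$
\mathbb P(\delta_{n,j}\le t)\le C\,\frac{n^{-1/2+\varepsilon'}}t\,n^{\ell'\varepsilon'}(t\sqrt n)^3=Cn^{-1-2\varepsilon+(\ell'+1)\varepsilon'}.
$$
This is summable for small $\varepsilon'$.

(b) Apply Proposition 5.2 to $\Sigma$ and to $n^{-10}I_q$. For the second choice, the sample eigenvalues equal the $\mu_{n,i}$ up to $O_\prec(n^{-10})$. Hence the three differences
$$
\delta_{n,q+1},\qquad\mu_{n,1}-\mu_{n,2},\qquad\lambda^0_{n,1}-\lambda^0_{n,2}
$$
agree up to $O_\prec(1/n)$. The event $\mathcal B_n=\{\mu_{n,1}-\mu_{n,2}\le n^{-3/4}\}$ thus has probability $O(n^{-\eta_0})$, and it depends only on $W$. By the conditional bound (3.4),
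$$
\mathbb P\big(\mathcal B_n\cap\{g_j(X_n)\le n^{-1/2+2\varepsilon}\}\big)=O(n^{-1-\eta_0+5\varepsilon}),
$$
which is summable for small $\varepsilon$.

By (a), $\delta_{n,j}<n^{-1+\varepsilon}$ infinitely often. For all large such $n$, (3.1) gives $g_j(X_n)\le n^{-1/2+2\varepsilon}$, so $\mathcal B_n$ fails. Then $\delta_{n,q+1}\ge n^{-3/4}/2>\delta_{n,j}$. But $\hat q_n=q$ would require $\delta_{n,q+1}<d_n\le\delta_{n,j}$.

(c) Almost surely for large $n$, $\hat q_n<q$ exactly when a tied difference is below $d_n$. Apply Theorem 4.1 with $J=\mathcal T$. When $\nu<2/3$, (2.1) excludes $\hat q_n>q$ for large $n$. ∎

The threshold used in [18] is proportional to $n^{-2/3}\sqrt{\log\log n}$. For it, the probability of no underestimation in $[N,N^a]$ tends to $a^{-3\Theta_{\mathcal T}}$. Multiplying the threshold by a strongly consistent variance estimate does not change this limit. Table 1 evaluates the exponent for the two models with equal spikes in [18].

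**Table 1.** The exponent $3\Theta_{\mathcal T}$ for Gaussian data, computed from (4.2).

| Spikes | $c=0.3$ | $c=0.6$ |
|---|---|---|
| Model 3: $(259.7,\,259.7,\,18,\,11.1,\,7.9,\,4.8)$ | 3.00 | 3.00 |
| Model 4: $(7,\,6,\,6,\,6,\,5,\,4)$ | 9.22 | 9.44 |

The variant $\hat q_n^*$ was introduced in [19] as an intuitively more robust rule, with the same guarantee in probability as $\hat q_n$. Theorems 3.1 and 5.1 separate the two. For real data with equal spikes, one difference never gives strong consistency, while two suffice whatever the multiplicities.

## 6. Extension to Borderline Thresholds

Two boundaries are not treated here. For thresholds $n^{-2/3+o(1)}$, we do not decide when overestimation by $\hat q_n$ or $\hat q_n^*$ eventually stops; this requires a fractional logarithm law for the noise differences. Theorem 4.1 also excludes $\nu=1$, where the threshold is comparable to a single step of the walk and the error in (3.1) is no longer negligible.
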